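# The Cost of Negative Examples: Sharp Thresholds for the Concise Regex Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Concise Regex Problem of Kim et al. asks for a regex with a finite language and few letter occurrences that accepts given strings. Its NP-hardness proof needs unboundedly many positive examples and uses no negative ones, whereas their synthesizer ReSyn receives a few of each. We classify the problem for all fixed numbers of examples. It is NP-complete with **three positive strings and one negative string** over a binary alphabet. It is solvable in polynomial time if there are at most two positives or no negatives. With $k\ge2$ positives and unrestricted negatives, listing the positives is a $k$-approximation, and every ratio $k-\varepsilon$ is NP-hard. If the Kleene star is allowed, then even for one positive string $w$ and unrestricted negatives it is NP-hard to distinguish optimal cost at most $|w|^\varepsilon$ from at least $(1-\varepsilon)|w|$. Finally, we show unconditionally that a synthesizer which uses negatives only to filter candidates can need exponentially many candidates to improve on listing by a constant fraction.

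## 1 Introduction

A regex synthesizer receives positive examples $P$ and negative examples $N$. The union of the positives is always a correct answer, so the task is to find a shorter one. ReSyn [Kim et al., 2026] does this by recursively splitting the examples along concatenations and unions. Its authors justify learning these splits by an NP-completeness theorem, and they suggest that learned splits give near-optimal answers in polynomial time.

That theorem does not cover the setting in which the system runs. It takes $N=\emptyset$, where the problem is Shortest Common Supersequence (SCS). For any fixed number of strings, SCS is solvable in polynomial time, and ReSyn is evaluated on at most ten positives and about ten negatives. We therefore ask how few examples make the problem hard, and how much an efficient synthesizer can be guaranteed to save. Table 1 gives the answers.

| | No negatives | At most $q$ negatives, fixed $q\ge1$ | Unrestricted negatives |
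|---|---|---|---|
| 2 positives | polynomial | **polynomial** | **NP-complete; ratio 2 is optimal** |
| $k\ge3$ positives, $k$ fixed | polynomial | **NP-complete** | **NP-complete; ratio $k$ is optimal** |

*Table 1: The Concise Regex Problem for regexes with finite languages. Bold entries are proved here. Optimality assumes $\mathsf P\ne\mathsf{NP}$. All hardness results hold for binary strings.*

We make three contributions.

- We prove a dichotomy for fixed numbers of examples. Hardness begins at four strings, and one negative string causes it even when the optimal alignment of the positives is trivial.
- We prove that, with unrestricted negatives and $\mathsf P\ne\mathsf{NP}$, no efficient algorithm has a better constant ratio than listing. The lower bound also holds for algorithms that output regexes with stars, or nondeterministic finite automata (NFAs).
- We construct samples on which candidates computed without the negatives almost never improve on listing by a constant fraction. This applies to ReSyn whenever it decomposes its input.

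## 2 Related Work

**Alignment of Positive Examples.** SCS is NP-complete [Maier, 1978], also for binary strings [Räihä and Ukkonen, 1981], and it has no constant-factor approximation over unbounded alphabets unless $\mathsf P=\mathsf{NP}$ [Jiang and Li, 1995]. Kim et al. [2026] identify SCS with the Concise Regex Problem for $N=\emptyset$. All of these hardness results need a growing number of strings.

**Smallest Consistent Hypotheses.** Finding a smallest consistent deterministic automaton (DFA) or regex is NP-hard [Gold, 1978; Angluin, 1978]. Pitt and Warmuth [1993] rule out approximating the smallest DFA within any polynomial of the optimum, even by an NFA or a regex. For total sample size $s$, Chalermsook et al. [2014] prove hardness factors $s^{1-\varepsilon}$ for DFAs and $s^{1/2-\varepsilon}$ for NFAs. Dumitru et al. [2026] prove NP-completeness for DFAs when the sample consists of the prefixes of one string. The number of labeled strings grows in each of these reductions. Separating just two words by a small DFA is hard over a growing alphabet, through identity checking in transformation semigroups (see [Bulatov et al., 2017]). Attias et al. [2025] show that regexes are hard to learn under average-case assumptions.

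**Positioning of Our Work.** We know of no earlier hardness result for regex synthesis from a bounded number of examples, and of no exact approximation threshold for a fixed number of positives. Our gaps are measured against the total length of the positives. We do not improve the exponents of Chalermsook et al. in the total sample size.

Several ingredients are borrowed. Using negatives to forbid strings that arise when an automaton reuses a state goes back at least to Pitt and Warmuth. As we recall it, their construction also needs only one positive string, so for that case we claim only the size of the gap. Long runs of zeros between identifying tags appear in Dumitru et al. Polynomial codes and the decoding of Label Cover from short lists are standard. Our new device is to encode a choice in the *shift* at which two runs are aligned.

## 3 Proposed Constructions

We fix the cost model and then state the three theorems with outlines of their proofs. The appendices contain the full proofs.

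**Definitions and Notation.** Regexes are built from letters and the empty string $\lambda$ by concatenation, union and star. We write $R?$ for $R|\lambda$. A regex is *finite* if it has no star. Every regex with a finite language can be put in this form at no cost.

The *expression cost* $c_E(R)$ is the number of letter occurrences in $R$. Intervals and character classes are abbreviations, charged after expansion. The equivalence with SCS also needs this convention, since otherwise $(a|b)\{0,n\}$ would cover every binary sample at cost 2.

A *sample* is a pair $(P,N)$ of disjoint finite sets of strings with $P\neq\emptyset$. A regex or NFA is *consistent* with it if it accepts all of $P$ and none of $N$. Let $c_E(P,N)$ be the least cost of a consistent finite regex, and let $c_E^*(P,N)$ be the least cost when stars are allowed. The language expression cost of Kim et al. is $c_E(P,\emptyset)$.

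**Problem 1 (Concise Regex Problem with negatives).** Given $(P,N)$ and an integer $r$, decide whether $c_E(P,N)\le r$.

Let $\|P\|$ be the total length of the positives. A finite regex has at least as many letters as any string it accepts. Hence
$$\|P\|/|P|\le c_E(P,N)\le\|P\|,$$
and listing the positives is a $|P|$-approximation.

We use the *position automaton* [Glushkov, 1961] of a regex $R$. It accepts $L(R)$ and has one state for each letter occurrence, together with an initial state that no transition enters. Every transition into an occurrence reads that letter. If $R$ is finite, each run visits occurrences from left to right.

**Hardness with a Bounded Number of Examples.** The dichotomy follows from two lemmas.

**Lemma 1.** Problem 1 is NP-hard for binary samples with $|P|=3$ and $|N|=1$. This holds even if one positive is a supersequence of the other two and $r$ is its length.

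*Proof (Sketch).* The budget forces the regex to be the longest positive with some intervals made optional. Accepting the second positive requires choosing one literal in each clause of a formula. The third positive is unary. The negative is accepted as soon as two chosen literals are complementary. See Appendix A.

**Lemma 2.** For fixed $q$, if $|P|=2$ and $|N|\le q$, an optimal finite regex can be computed in time $O(\ell^{q+5})$, where $\ell$ is the maximum length of an example.

*Proof (Sketch).* An exchange argument shows that some optimal regex can be parsed deterministically. A dynamic program then needs only one position for each negative. See Appendix B.

**Theorem 1.** Fix $k\ge1$ and $q\ge0$. Problem 1 restricted to $|P|\le k$ and $|N|\le q$ is solvable in polynomial time if $k\le2$ or $q=0$. Otherwise it is NP-complete, already over a binary alphabet.

**Optimality of Listing the Examples.** When the number of negatives may grow, the whole range between $\|P\|/|P|$ and $\|P\|$ becomes hard.

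**Theorem 2.** For each $\varepsilon\in(0,1)$ there are a constant $C$ and an algorithm with the following behavior. Given a 3-CNF formula $\varphi$ and an integer $k\ge2$, it runs in time polynomial in $|\varphi|$ and $k$. It outputs binary samples $(P,N)$ and $(P',N')$ with
$$P=\{u_1,\dots,u_k\},\qquad P'=\{u_1u_2\cdots u_k\},$$
where the $u_i$ are distinct and have a common length $n\le Ck^\varepsilon|\varphi|^C$. Moreover:

1. If $\varphi$ is satisfiable, then $c_E(P,N)\le(1+\varepsilon)n$ and $c_E^*(P',N')\le(1+\varepsilon)n$.
2. If $\varphi$ is unsatisfiable, then every NFA consistent with either sample has at least $(1-\varepsilon)kn$ states. Every consistent regex, with or without stars, has cost at least $(1-\varepsilon)kn$.

*Proof (Sketch).* Each positive has one long run of zeros for each left vertex of a Label Cover instance. If two positives share a state inside a run, the automaton accepts a string spliced from both. The length of the spliced run identifies a short list of labels, and the negatives forbid incompatible lists. Substantial sharing therefore yields a good labeling. See Appendix C.

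**Corollary 1.** Suppose that $\mathsf P\ne\mathsf{NP}$, fix $\varepsilon\in(0,1)$, and leave the number of negatives unrestricted.

1. For each fixed $k\ge2$, no polynomial-time algorithm approximates $c_E(P,N)$ within $k-\varepsilon$ on samples with $k$ positives.
2. No polynomial-time algorithm always finds a consistent regex of cost at most $(1-\varepsilon)\|P\|$ under the promise $c_E(P,N)\le\|P\|^\varepsilon$. The same holds for NFAs with that many states.
3. Statement 2 also holds for samples with one positive string, under the promise $c_E^*(P,N)\le\|P\|^\varepsilon$.

**Decomposition Without the Negatives.** The same strings give a bound that needs no complexity assumption.

**Theorem 3.** Fix $\varepsilon\in(0,1)$ and $k\ge2$. For infinitely many $n$ there are a set $P$ of $k$ binary strings of length $n$ and a random set $N$ of polynomial total length such that:

1. $c_E(P,N)\le(1+\varepsilon)n$ always holds.
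2. Each fixed regex of cost less than $(1-\varepsilon)kn$ is consistent with $(P,N)$ with probability at most $2^{-\Omega(n)}$.

The proof is in Appendix D. By a union bound, a procedure that generates candidates from $P$ alone needs $2^{\Omega(n)}$ of them to find a consistent one below this cost with constant probability.

## 4 Case Study and Limitations

**Shifts as Choices.** Let $P=\{axa,\ bxb\}$ and $N=\{axb\}$. Suppose first that $x$ consists of distinct letters other than $a$ and $b$. A finite regex that uses one occurrence for both positives then accepts $axb$, so the negative raises the cost from $|x|+4$ to $2|x|+4$.

If instead $x=0^K$, the regex
$$(a0\,|\,b)\;0^{K-1}\;(a\,|\,0b)$$
is consistent and costs only $K+5$. It also accepts $a0^{K+1}b$, which records the shift between the two runs. Further negatives can forbid this shift, or forbid it in combination with a shift elsewhere.

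**Consequences for ReSyn.** In Algorithm 1 of Kim et al., the three decomposition modules see only $P$, and recursive calls receive an empty negative set. Whenever the algorithm splits its input, it therefore builds its candidate from $P$ alone, and Theorem 3 applies regardless of how the modules are trained. The theorem does not cover runs in which the entire sample is passed to the base synthesizer. ReSyn also returns the literal string when there is one positive. Unless $\mathsf P=\mathsf{NP}$, Corollary 1 shows that no efficient rule improves on this by a constant fraction on all highly compressible samples.

**Limitation and Future Work.** These are worst-case results, and they do not conflict with good benchmark performance. Theorem 1 concerns finite regexes only. None of our results covers a cost model in which intervals are charged without expansion. We leave open whether there is an approximation scheme when $k\ge3$ and $q\ge1$ are both fixed.

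## 5 Conclusions

The Concise Regex Problem is already NP-complete at the sample sizes used by ReSyn, and at those sizes the negatives are the cause. Three positives and one negative suffice, and neither number can be lowered while both stay fixed, unless $\mathsf P=\mathsf{NP}$. Under the same assumption, with unrestricted negatives, listing the positives has the optimal approximation ratio. Guarantees for learned decomposition will therefore need assumptions about the examples.

## A NP-hardness with Four Examples

Suppose that a finite regex $R$ accepts $w$ and that $c_E(R)\le|w|$. An accepting run for $w$ must visit every occurrence, so the letters of $R$, read from left to right, spell $w$. We identify these occurrences with the positions of $w$.

**Definition 1 (Deletable set).** A set $D$ of positions is *deletable* if the positions outside $D$, in increasing order, form an accepting run of the position automaton of $R$.

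**Lemma 3.** A union of deletable sets is deletable. If $D$ is deletable and $\alpha<\beta$ are positions outside $D$, then $D\cap(\alpha,\beta)$ is deletable.

*Proof.* A parse uses only one side of each union, and the parse of $w$ uses every letter. Thus every union has a side with no letters, which denotes $\{\lambda\}$. So $R$ is built by concatenation and the operator $?$. Call the interval of positions inside a subexpression $R_1?$ *optional*.

By structural induction, the deletable sets are exactly the unions of optional intervals. Indeed, a letter or $\lambda$ admits only the empty set. A concatenation combines the deletable sets of its factors independently. Passing from $R_1$ to $R_1?$ adds just the set of all positions of $R_1$.

The first claim follows. For the second, an optional interval contained in $D$ avoids $\alpha$ and $\beta$, so it is either inside $(\alpha,\beta)$ or disjoint from it. ∎

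**Proof of Lemma 1.** Let $\varphi$ have variables $x_1,\dots,x_\nu$ and $m\ge1$ clauses, each with one to three distinct literals. Set
$$\mathrm{val}(x_j)=4\nu+j,\qquad \mathrm{val}(\neg x_j)=4\nu-j,\qquad T=8\nu,\qquad M=16\nu.$$
All values lie in $[3\nu,5\nu]$. Hence a multiset of literals has total value $T$ exactly when it consists of two complementary literals.

Form $W_i$ from $a^M$ by inserting a $b$ after the $(\mathrm{val}(y)+1)$-th $a$, for each literal $y$ of clause $i$. With $S=b^5$, define
$$w=S\,W_1\,S\cdots W_m\,S,\qquad v=S\,(aba\,S)^m,\qquad u=a^{mM},\qquad z=a^{mM-T}.$$
The instance is $P=\{w,v,u\}$, $N=\{z\}$ and $r=|w|$. It has polynomial size, and both $u$ and $v$ are subsequences of $w$.

*Suppose that $\varphi$ is satisfiable.* Fix a satisfying assignment and choose a true literal $y_i$ in each clause. Write $W_i=aX_ibY_ia$, where the displayed $b$ belongs to $y_i$. Then $X_i$ contains $\mathrm{val}(y_i)$ letters $a$, and $Y_i$ contains at least $11\nu-2>T$ of them.

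For a string $x$, let $\widehat x$ be the regex obtained by replacing each $b$ with $b?$. Put
$$R=\widehat S\ \prod_{i=1}^m\Big(a\ (\widehat{X_i})?\ \ b?\ \ (\widehat{Y_i})?\ \ a\ \widehat S\Big).$$
Its cost is $|w|$. It accepts $w$ by omitting nothing, $u$ by omitting every $b$, and $v$ by omitting every $X_i$ and $Y_i$.

To accept $z$, it would have to omit groups $X_i$ or $Y_i$ containing exactly $T$ letters $a$ in total. No $Y_i$ can be among them. So two of the true literals $y_i$ would be complementary, which is impossible.

*Conversely, suppose that a finite regex $R$ is consistent and $c_E(R)\le|w|$.* Lemma 3 applies. Since $u$ is accepted, the set $B$ of all positions of $b$ in $w$ is deletable. An accepting run for $v$ embeds $v$ in $w$, and the set $D$ of unused positions is deletable.

Number the copies of $S$ in both strings from $0$ to $m$. We claim that the middle letter of copy $i$ in $v$ is mapped into copy $i$ in $w$.

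We first show by induction that it is not mapped before that copy. This is clear for $i=0$. If it holds for $i-1$, the $a$ following copy $i-1$ in $v$ is mapped after copy $i-1$ in $w$, because $S$ contains no $a$. The middle letter of copy $i$ is the fourth $b$ after this $a$ in $v$, while $W_i$ has at most three letters $b$. This proves the induction step. The same argument from the right shows that the letter is not mapped after copy $i$. Let $\alpha_i$ be its image.

Every $a$ between $\alpha_{i-1}$ and $\alpha_i$ lies in $W_i$. So the $i$-th factor $aba$ of $v$ is mapped into $W_i$. Its $b$ is mapped to a position $\beta_i$ that belongs to some literal $y_i$ of clause $i$.

Between $\alpha_{i-1}$ and $\beta_i$, the string $w$ has $\mathrm{val}(y_i)+1$ letters $a$, and the embedding uses exactly one. Thus $D_i=D\cap(\alpha_{i-1},\beta_i)$ contains exactly $\mathrm{val}(y_i)$ positions of $a$. By Lemma 3 it is deletable. The sets $D_i$ are pairwise disjoint.

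If $y_i$ and $y_j$ were complementary, then deleting $B\cup D_i\cup D_j$ would leave $z$. This set is deletable by Lemma 3, contradicting consistency. Hence all the $y_i$ can be made true together, and $\varphi$ is satisfiable. ∎

## B A Polynomial Algorithm for Two Positive Examples

Let $P=\{u,v\}$, and let $\#$ be a new letter that serves as an end marker.

**Definition 2 (Matching).** A *matching of size $t$* is a sequence of pairs
$$(0,0)=(i_0,j_0),\ (i_1,j_1),\ \dots,\ (i_{t+1},j_{t+1})=(|u|+1,|v|+1),$$
strictly increasing in both coordinates, such that letter $i_s$ of $u\#$ equals letter $j_s$ of $v\#$ for all $s\ge1$. Step $s$ has two *branches*: the factor of $u\#$ on $(i_{s-1},i_s]$ and the factor of $v\#$ on $(j_{s-1},j_s]$. The matching is *safe* if there is no $z\in N$ for which $z\#$ is a concatenation of one branch from each step, in order.

**Lemma 4.** If $t$ is the maximum size of a safe matching, then $c_E(P,N)=|u|+|v|-t$.

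*Proof.* Given a matching of size $t$, write the branches of step $s$ as $x_s\sigma_s$ and $y_s\sigma_s$, where $\sigma_s$ is their common last letter. The regex
$$(x_1|y_1)\sigma_1\cdots(x_t|y_t)\sigma_t(x_{t+1}|y_{t+1})$$
accepts $u$ and $v$ and costs $|u|+|v|-t$. It is consistent exactly when the matching is safe.

Conversely, let $R$ be a consistent finite regex, and fix accepting runs for $u$ and $v$ in its position automaton. Their common non-initial states appear in the same order and define a matching, say of size $t'$. Then $c_E(R)\ge|u|+|v|-t'$. Switching between the two runs at common states always gives an accepting run, so this matching is safe. ∎

Call a step *deterministic* if both branches have length one, or if they begin with different letters.

**Lemma 5.** Some safe matching of maximum size has only deterministic steps.

*Proof.* Among safe matchings of maximum size, choose one that minimizes $\sum_s(i_s+j_s)$. Suppose that a step from $(i,j)$ has branches $\sigma x$ and $\sigma y$, with $x$ and $y$ not both empty.

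If both are nonempty, insert the pair $(i+1,j+1)$. The set of concatenations of branches is unchanged, so we obtain a larger safe matching, a contradiction.

Otherwise, by symmetry, $x=\lambda$ and $y\ne\lambda$. Since $\sigma$ is followed by further letters in $v\#$, it is not $\#$. So there is a next step, with branches $x'$ in $u\#$ and $y'$ in $v\#$. Replace the pair between these two steps by $(i+1,j+1)$. The two new steps produce only $\sigma x'$ and $\sigma yy'$, both of which the old steps produced. The new matching is safe, has the same size and has a smaller sum, again a contradiction. ∎

**Proof of Lemma 2.** Build a directed acyclic graph. A vertex consists of a pair $(i,j)$ and, for each $z\in N$, a value $h_z\in\{0,\dots,|z|+1\}\cup\{\bot\}$. The value records how much of $z\#$ has been read. The source has all entries zero.

Each deterministic step from $(i,j)$ gives an edge. If $h_z\ne\bot$ and a branch occurs in $z\#$ immediately after position $h_z$, the edge advances $h_z$ by the length of that branch. Otherwise it sets $h_z=\bot$. This is well defined because the two branches are equal or begin with different letters.

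Safe matchings with only deterministic steps correspond to paths from the source to vertices with pair $(|u|+1,|v|+1)$ and $h_z\ne|z|+1$ for every $z$. By Lemmas 4 and 5, a longest such path gives an optimal regex. There are $O(\ell^{q+2})$ vertices, each has $O(\ell^2)$ outgoing edges, and an edge is computed in time $O(\ell)$ for fixed $q$. ∎

**Proof of Theorem 1.** For membership in NP we may assume $r<\|P\|$. After redundant occurrences of $\lambda$ and repeated $?$ operators are removed, a finite regex of cost at most $r$ has $O(r+1)$ nodes. Its consistency can be checked in polynomial time. Lemma 1 gives hardness for $k\ge3$ and $q\ge1$.

With one positive, the literal string is optimal. Lemma 2 handles two positives. If $N=\emptyset$, the letters of any finite regex accepting $P$ form a common supersequence. Conversely, a common supersequence $\sigma_1\cdots\sigma_r$ gives the regex $\sigma_1?\cdots\sigma_r?$. The usual dynamic program for SCS is polynomial for fixed $k$. ∎

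## C Optimal Inapproximability

Throughout, put $\delta=\varepsilon/2$ and $d=\lceil3/\varepsilon\rceil$, and write $[m]=\{1,\dots,m\}$. NFAs have no $\lambda$-transitions; removing them adds no states.

### C.1 Label Cover

An instance of Label Cover is a simple bipartite graph whose left vertices $[m]$ all have the same positive degree. Each edge $(g,y)$ carries a map $\pi_{g,y}:[Q]\to[Q]$. A labeling of the vertices by elements of $[Q]$ *satisfies* this edge if $\pi_{g,y}$ sends the label of $g$ to the label of $y$.

We use the following consequence of the PCP and parallel repetition theorems [Arora et al., 1998; Raz, 1998]; see Feige [1998] for regular instances.

> For every $\eta>0$ there are a constant $Q$ and a polynomial-time reduction from 3-SAT to Label Cover with this property. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies at most an $\eta$ fraction of the edges.

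Take $\eta=(\delta/d)^2$. By duplicating labels, we may assume $Q>d$. For distinct left vertices $g$ and $h$, call labels $s$ at $g$ and $s'$ at $h$ *compatible* if $\pi_{g,y}(s)=\pi_{h,y}(s')$ for every common neighbor $y$.

**Lemma 6.** Let $G\subseteq[m]$ with $|G|>\delta m$. Suppose that each $g\in G$ has a nonempty list $\Lambda_g\subseteq[Q]$ of size at most $d$, and that any two of these lists contain a compatible pair of labels. Then the formula is satisfiable.

*Proof.* Label each $g\in G$ independently and uniformly from $\Lambda_g$, and label the other left vertices arbitrarily. Each non-isolated right vertex $y$ picks a uniformly random neighbor $h$ and takes the image of its label under $\pi_{h,y}$.

Let $\gamma_y$ be the fraction of neighbors of $y$ that lie in $G$. For a random edge $(g,y)$ at $y$, both $g$ and $h$ lie in $G$ with probability $\gamma_y^2$. Given this, the edge is satisfied with probability at least $1/d^2$.

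Since all left degrees are equal, the degree-weighted mean of $\gamma_y$ is $|G|/m$. By convexity, the expected fraction of satisfied edges is at least $(|G|/(dm))^2>\eta$. ∎

### C.2 The Positive Examples

This subsection and the next use only the numbers $m$, $k$ and $Q>d$.

Let $p$ be the smallest prime greater than $\max(Q,k^{1/d})$. Choose distinct polynomials $f_1,\dots,f_k$ over $\mathbb F_p$ of degree at most $d$ with zero constant term. There are $p^d\ge k$ such polynomials. We represent field elements by the integers $0,\dots,p-1$.

A *tag* is a vector $\tau\in\{0,\dots,p-1\}^Q$, written as the binary string
$$\langle\tau(1)\rangle\cdots\langle\tau(Q)\rangle,\qquad\text{where }\langle e\rangle=1^{e+1}\,0\,1^{p-e}.$$
Every tag has length $t=Q(p+2)$ and begins with 1. Let $\tau_i=(f_i(1),\dots,f_i(Q))$. These tags are distinct because $Q>d$. Put $K=\lceil3p^2t/\varepsilon\rceil$.

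**Definition 3 (Blocks and rounds).** A *block* is a string $\tau\,0^{K+\Delta}\,\tau'$, where $\tau,\tau'$ are tags and $\Delta>-K$ is an integer. Its *list* is
$$\{s\in[Q]:\tau(s)-\tau'(s)=\Delta\},$$
with subtraction in the integers. A *round* is a concatenation of $m$ blocks with nonempty lists.

Since tags have a fixed length and begin with 1, a string has at most one factorization into blocks. It therefore has at most one factorization into rounds.

Define
$$u_i=(\tau_i\,0^K\,\tau_i)^m,\qquad n=m(K+2t),$$
and let $P$ and $P'$ be as in Theorem 2. Each $u_i$ is a round in which every list is $[Q]$. Bertrand's postulate gives $n=O(mp^3)=O(mk^\varepsilon)$, with constants depending only on $\varepsilon$ and $Q$.

**Lemma 7.** For each $\mathbf s=(s_1,\dots,s_m)\in[Q]^m$ there is a finite regex $R_{\mathbf s}$ of cost at most $(1+\varepsilon)n$ that accepts exactly the rounds whose $g$-th list contains $s_g$ for every $g$. In particular, it accepts every $u_i$.

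*Proof.* Let $F=\langle0\rangle|\cdots|\langle p-1\rangle$. The regex $T_{s,e}=F^{s-1}\langle e\rangle F^{Q-s}$, with the powers written out, accepts the tags with $\tau(s)=e$. Its cost is at most $pt$. Using $\bigcup$ for regex union, put
$$B_s=\Big(\bigcup_{e=0}^{p-1}T_{s,e}\,0^{e}\Big)\ 0^{K-p}\ \Big(\bigcup_{e=0}^{p-1}0^{p-e}\,T_{s,e}\Big).$$
This accepts exactly the strings $\tau\,0^{K+\tau(s)-\tau'(s)}\,\tau'$, that is, the blocks whose list contains $s$. Its cost is at most $K+2p^2t+p^2\le(1+\varepsilon)K$. Take $R_{\mathbf s}=B_{s_1}\cdots B_{s_m}$. ∎

### C.3 Shared States Reveal Labels

**Definition 4 (Hybrid).** For $X\in\{P,P'\}$, a *hybrid of $X$* is a string $xyz$ in which $x$ is a prefix, $y$ is a factor and $z$ is a suffix of members of $X$. The three members may differ, and the pieces may be empty.

There are $O((kn)^4)$ hybrids, each of length at most $3kn$, and they can be listed in polynomial time.

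**Lemma 8.** Let $X\in\{P,P'\}$, and let $A$ be an NFA that accepts all of $X$. Suppose that every hybrid of $X$ accepted by $A$ is a concatenation of rounds, and that fewer than $(1-\varepsilon)kn$ states of $A$ have an incoming transition.

Then there are a set $G\subseteq[m]$ with $|G|>\delta m$ and nonempty lists $\Lambda_g$ of size at most $d$, for $g\in G$, with the following property. For all $g\le h$ in $G$, the automaton accepts a hybrid outside $X$ in which some round has $g$-th list $\Lambda_g$ and $h$-th list $\Lambda_h$.

*Proof.* Fix an accepting run for each member of $X$. For $i\in[k]$, $g\in[m]$ and $r\in[K]$, let the *cut* $(i,g,r)$ be the point just after the $r$-th zero of the run $0^K$ in block $g$ of $u_i$. When $X=P'$, we regard $u_i$ as the $i$-th part of the single positive. The fixed runs assign a state to each cut, and this state has an incoming transition.

Suppose that distinct cuts $(i,g,r)$ and $(j,h,r')$ have the same state. The prefix ending at the first cut, followed by the suffix starting at the second, is an accepted hybrid. It is a concatenation of blocks, and their number is congruent to $g-h$ modulo $m$. Since it is a concatenation of rounds, $g=h$.

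The block at the splice is $\tau_i0^{K+r-r'}\tau_j$. Its list
$$\Lambda=\{s:\tau_i(s)-\tau_j(s)=r-r'\}$$
must be nonempty. If $i=j$, this forces $r=r'$, although the cuts are distinct. So $i\ne j$.

Each element of $\Lambda$ is a root in $\mathbb F_p$ of $f_i-f_j-(r-r')$. This polynomial is nonconstant and has degree at most $d$. As $Q<p$, we obtain $|\Lambda|\le d$. Splicing in the opposite direction gives the block $\tau_j0^{K+r'-r}\tau_i$, which has the same list.

Let $G_i$ be the set of $g$ for which some cut $(i,g,r)$ shares its state with another cut. Suppose that $|G_i|\le\delta m$ for every $i$. Then at least $k(1-\delta)mK$ cuts have pairwise distinct states. Since $K\ge2t/\delta$, we have $mK\ge(1-\delta)n$. The number of these states is therefore at least
$$(1-\delta)^2kn\ge(1-\varepsilon)kn,$$
contrary to the hypothesis.

Choose $i$ with $|G_i|>\delta m$, and put $G=G_i$. For each $g\in G$, choose cuts $(i,g,r_g)$ and $(j_g,g,r'_g)$ with the same state and $j_g\ne i$. Let $\Lambda_g$ be the associated list.

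For $g=h$, the single splice above gives the required hybrid. For $g<h$, concatenate

- the prefix ending at $(j_g,g,r'_g)$,
- the factor of $u_i$ from $(i,g,r_g)$ to $(i,h,r_h)$, and
- the suffix starting at $(j_h,h,r'_h)$.

The corresponding pieces of the fixed runs join into an accepting run. The two spliced blocks are blocks $g$ and $h$ of one round, and their lists are $\Lambda_g$ and $\Lambda_h$. In both cases the hybrid has a block with two different tags, so it is not in $X$. ∎

### C.4 The Negative Examples

Call a round *coherent* if, for all $g<h$, its $g$-th and $h$-th lists contain a compatible pair of labels for the vertices $g$ and $h$.

**Proof of Theorem 2.** Apply the Label Cover reduction to $\varphi$ and construct $P$ and $P'$. Let $N$ consist of the hybrids of $P$ that are neither in $P$ nor concatenations of coherent rounds. Define $N'$ from $P'$ in the same way. The construction takes polynomial time. Since $m$ is polynomial in $|\varphi|$, the bound on $n$ holds.

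Suppose that $\varphi$ is satisfiable, and let $\mathbf s$ be the left labels of a labeling that satisfies every edge. These labels are pairwise compatible, so every string accepted by $R_{\mathbf s}$ is a coherent round. By Lemma 7, $R_{\mathbf s}$ is consistent with $(P,N)$ and $(R_{\mathbf s})^*$ is consistent with $(P',N')$. Both cost at most $(1+\varepsilon)n$.

Conversely, suppose that an NFA is consistent with one of the samples and has fewer than $(1-\varepsilon)kn$ states with incoming transitions. Every hybrid that it accepts is a positive or a concatenation of coherent rounds, so Lemma 8 applies. The hybrids provided by that lemma are not positives, so their rounds are coherent. The lists $\Lambda_g$ thus satisfy the hypothesis of Lemma 6, and $\varphi$ is satisfiable.

This proves the bound for NFAs. The bound for regexes follows because the position automaton of $R$ has at most $c_E(R)$ states with incoming transitions. ∎

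**Proof of Corollary 1.** For statement 1, apply Theorem 2 with a parameter $\varepsilon'$ so small that $k(1-\varepsilon')/(1+\varepsilon')>k-\varepsilon$.

For statements 2 and 3, apply it with parameter $\varepsilon/2$ and with $k=\lceil(2C|\varphi|^C)^{2/\varepsilon}\rceil$, which is polynomial in $|\varphi|$. If $\varphi$ is satisfiable, the relevant optimum is at most
$$2n\le2C|\varphi|^Ck^{\varepsilon/2}\le k^\varepsilon\le(kn)^\varepsilon.$$
Otherwise every consistent regex or NFA has size greater than $(1-\varepsilon)kn$. Since $\|P\|=\|P'\|=kn$, running the supposed algorithm for its polynomial time bound and checking its output would decide 3-SAT. ∎

## D The Unconditional Lower Bound

**Proof of Theorem 3.** Use the strings of Section C.2 with $Q=2d$ and arbitrary $m$. Since $k$ and $\varepsilon$ are fixed, $n=\Theta(m)$. Choose $\mathbf s\in[Q]^m$ uniformly at random, and let $N_{\mathbf s}$ consist of the hybrids of $P$ that $R_{\mathbf s}$ rejects. Lemma 7 gives $c_E(P,N_{\mathbf s})\le(1+\varepsilon)n$.

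Fix a regex $R$ of cost less than $(1-\varepsilon)kn$. We may assume that it is consistent with $(P,N_{\mathbf s})$ for at least one $\mathbf s$. Then it accepts all of $P$, and every hybrid that it accepts is a round. Apply Lemma 8 to its position automaton. The resulting set $G$ and lists $\Lambda_g$ can be chosen as functions of $R$ alone.

Whenever $R$ is consistent with $(P,N_{\mathbf s})$, every hybrid that $R$ accepts is also accepted by $R_{\mathbf s}$. By Lemma 7, this forces $s_g\in\Lambda_g$ for all $g\in G$. The probability of that event is at most
$$(d/Q)^{|G|}\le2^{-\delta m}=2^{-\Omega(n)}.\qquad ∎$$
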